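# Dimension-Free Volume Guarantees for Convex Inner Approximations of Chance-Constrained Sets with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Probabilistic scaling replaces a chance-constrained set, which may be nonconvex and disconnected, by a scaled copy of a simple convex set. We ask whether a convex set of adequate size always exists. Suppose that each realization of the constraint is closed and convex, and let $0<\tau<1$. We prove that, for every distribution, the safe region of level $\varepsilon$ contains a convex body whose volume radius is at least $c(1-\tau)^2$ times that of the safe region of level $\tau\varepsilon$, whenever the latter is positive and finite. The constant $c$ is absolute. For constraints with a common center of symmetry the factor improves to $c(1-\tau)$, which is the optimal order. For $m$ joint affine inequalities in $\mathbb R^n$, with $\tau=1/2$ and $\varepsilon\leqslant1/8$, the worst-case factor achievable by ellipsoids has order $\max\{n^{-1/2},\sqrt{\varepsilon/m}\}$. In the affine case, one sufficiently large pack of samples certifies sets of these sizes. In contrast, the worst-case factor for convex bodies meeting the guarantee of classic probabilistic scaling has order $n^{-1/2}$.

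*Keywords*: chance constraints, probabilistic scaling, randomized algorithms, volume ratio, convex geometry

## 1. INTRODUCTION

A chance constraint allows a design to fail for a small fraction $\varepsilon$ of the uncertainty realizations. The admissible designs form the *chance-constrained set* (CCS) $\Omega(\varepsilon)$. Even if every realization of the constraint is convex, this set can have spikes and several components. In real-time control it is therefore replaced by a convex inner approximation computed offline.

Probabilistic scaling [1, 2] builds such an approximation by choosing a *simple approximating set* (SAS) and dilating it as far as a random sample permits. Mirasierra, Mammarella, Dabbene and Alamo [3] study a pack-based version and measure its conservativeness by *tight immersion*: the result should lie in $\Omega(\varepsilon)$ but not in $\Omega(\tau\varepsilon)$. They point out that this criterion cannot rank different shapes. Indeed, a needle can be tight immersed. This leaves a prior question: *is there always a convex set in $\Omega(\varepsilon)$ that is about as large as $\Omega(\tau\varepsilon)$?* If there is none, no choice of SAS and no scaling rule can succeed.

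Known results answer this question only under additional hypotheses. Some problems with log-concave uncertainty have a convex CCS [4]. For a linear constraint with a symmetric distribution, the CCS lies between two multiples of a norm ball under small-ball and moment assumptions [5, Proposition 2.1], with factors that depend on these assumptions and on $\varepsilon$. The conditional value-at-risk (CVaR) approximation [6] is convex and safe, but it can be empty when the CCS is large.

We know two distribution-free statements that follow from standard tools. First, Carathéodory's theorem gives $\operatorname{conv}\Omega(\tau\varepsilon)\subseteq\Omega(\varepsilon)$ if $\tau\leqslant1/(n+1)$, where $n$ is the number of decision variables. Second, for $m$ affine inequalities, the intersection of enough sampled constraints is safe [2, 7]. For small fixed $\tau$, computing its expected volume gives a ratio of volume radii that decays as a power of $\varepsilon/m$.

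In convex geometry, the closest result is Ball's theorem that the unit balls of subspaces of $L_p$, for fixed $p<\infty$, have bounded volume ratio [8]. It concerns convex sets defined by moments, whereas a CCS is defined by a quantile. Quantitative Helly theorems [9, 10] compare an intersection of convex sets with the intersection of $O(n)$ of them, and necessarily lose a factor that grows with $n$.

In this paper, we answer the question affirmatively for arbitrary closed convex constraints, measuring size by the $n$th root of the volume. For every fixed $\tau<1$, the loss is bounded independently of $n$, of $\varepsilon$ and of the distribution. To our knowledge, no such bound was known even for a single affine inequality. We also determine, for fixed $\tau\geqslant1/2$ and $\varepsilon\leqslant1/8$, the order of the additional loss caused by using ellipsoids for affine constraints, or by using classic scaling instead of packs. The results are structural: the absolute constants are poor, and we do not claim that the sets can be computed efficiently.

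Section 2 formulates the problem. Section 3 constructs a large convex body that is safe on average, and then makes it safe at every point. Section 4 contains the main theorems and their pack-based version. Section 5 examines their sharpness. Two auxiliary geometric properties are proved in the appendices.

*Notation*: $|A|$ is the Lebesgue measure of $A\subseteq\mathbb R^n$, and $v(A)=|A|^{1/n}$ is its volume radius, up to normalization. A convex body is a compact convex set with nonempty interior. The Euclidean unit ball is $\mathbb B$. Its volume $\omega_n$ satisfies $2/\sqrt n\leqslant\omega_n^{1/n}\leqslant\sqrt{2\pi e/n}$. We write $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 2. MEASURING THE SIZE OF AN APPROXIMATION

Let $\theta\in\mathbb R^n$ be the design parameter, and let $w\in\mathcal W$ be the uncertainty, with distribution $\Pr_{\mathcal W}$. Given a jointly measurable function $g$ and $\varepsilon\in(0,1)$, define

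$$\Phi(w)=\{\theta: g(\theta,w)\leqslant0\},\qquad V(\theta)=\Pr_{\mathcal W}\{\theta\notin\Phi(w)\},\qquad \Omega(\varepsilon)=\{\theta:V(\theta)\leqslant\varepsilon\}.$$

Throughout, $\tau\in(0,1)$ and the following assumption is in force.

**Assumption 1.** Every $\Phi(w)$ is closed and convex, and $0<|\Omega(\tau\varepsilon)|<\infty$.

Deterministic convex constraints can be included in $\Phi(w)$. We call the problem *symmetric* if all the sets $\Phi(w)$ have a common center of symmetry. We call it *$m$-affine* if each $\Phi(w)$ is defined by at most $m$ affine inequalities with measurable coefficients.

**Definition 1** [volume immersion]. A set $\mathcal S$ is $(\tau,\rho)$-volume immersed in $\Omega(\varepsilon)$ if

$$\mathcal S\subseteq\Omega(\varepsilon),\qquad v(\mathcal S)\geqslant\rho\,v(\Omega(\tau\varepsilon)).\tag{1}$$

This definition uses the same two levels as tight immersion. It is affine invariant, and $\rho$ can be compared across shapes. The $n$th root puts $\rho$ in the same units as the scaling factor of a SAS.

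One might ask instead that a fixed dilate of $\mathcal S$ cover $\Omega(\tau\varepsilon)$. The next example shows that this is impossible.

*Example 1.* Let $\Phi(w)=\{\theta\in[-R,R]^n:|\theta_w|\leqslant1\}$, where $w$ is uniform in $\{1,\dots,n\}$ and $n\geqslant1/(\tau\varepsilon)$. Then $\Omega(\tau\varepsilon)$ contains all the points $\pm Re_i$. If $\mathcal S$ is convex and a translate of $\gamma\mathcal S$ covers these points, then $\mathcal S$ contains an axis-parallel cube of half-side $R/(n\gamma)$. If $\gamma<R/n$, some vertex of this cube violates every constraint. Hence $\mathcal S\subseteq\Omega(\varepsilon)$ forces $\gamma\geqslant R/n$, and $R$ is arbitrary.

## 3. PRELIMINARY NOTIONS

We use three standard facts.

**(F1)** A closed half-space whose boundary passes through the centroid of a convex body contains at least a fraction $1/e$ of its volume [11].

**(F2)** For a nonempty compact convex set $P$, let

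$$\Psi(P)=|(P-P)^\circ|=\Big|\Big\{a:\max_{\theta\in P}a^\top\theta-\min_{\theta\in P}a^\top\theta\leqslant1\Big\}\Big|.$$

Then

$$8^{-n}\omega_n^2\,|P|^{-1}\leqslant\Psi(P)\leqslant2^{-n}\omega_n^2\,|P|^{-1},\tag{2}$$

where all three terms are infinite if $|P|=0$. Indeed, $D=P-P$ satisfies $2^n|P|\leqslant|D|\leqslant4^n|P|$ by the Brunn–Minkowski and Rogers–Shephard inequalities [12]. It also satisfies $2^{-n}\omega_n^2\leqslant|D||D^\circ|\leqslant\omega_n^2$, by Kuperberg's form of the Bourgain–Milman inequality [13] and the Blaschke–Santaló inequality [12].

**(F3)** Let $X$ be uniform in a convex body $K$, with covariance $\Sigma$. Then $|K|\leqslant(2\pi e)^{n/2}\sqrt{\det\Sigma}$, since the Gaussian distribution maximizes entropy for a given covariance. For $a\neq0$, the density of $a^\top X$ is log-concave, and is therefore bounded by $(a^\top\Sigma a)^{-1/2}$ [14, Lemma 5.5].

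For a convex body $K$, the fraction of its volume removed by the constraint $w$ is denoted by

$$p_K(w)=1-\frac{|K\cap\Phi(w)|}{|K|}.$$

### 3.1. A Large Body That Is Safe on Average

We select a point of the CCS, discard the constraints it violates, and intersect a random sample of the others. The average violation is controlled by a leave-one-out argument, in the manner of the scenario approach [15]. The volume is controlled by applying the subsampling argument of Clarkson and Shor [16] to $\Psi$.

**Property 1** [reference body]. Let $\alpha\in(0,1)$, let $A\subseteq\Omega(\alpha)$ be bounded and measurable with $|A|>0$, and let $\lambda\geqslant\lambda_0>0$. There are a convex body $K$ and an event $G\subseteq\mathcal W$ such that

$$\Pr_{\mathcal W}\{w\notin G\}\leqslant\alpha,\qquad \int_Gp_K\,d\Pr_{\mathcal W}\leqslant\frac{1920\,n}{\lambda},\qquad |K|\geqslant\frac{e^{-\lambda_0\alpha}}{3\kappa^n}|A|,\tag{3}$$

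where $\kappa=4(\lambda/\lambda_0)^2$. One can take $\kappa=4\lambda/\lambda_0$ for symmetric problems, and $\kappa=1$ if $\lambda=\lambda_0$.

**Proof.** Fix a closed ball $B\supseteq A$, centered at the center of symmetry if the problem is symmetric. A *sample of rate $\lambda$* consists of a Poisson number, with mean $\lambda$, of i.i.d. draws $w_i$. For $x\in A$, let $G_x=\{w:x\in\Phi(w)\}$, and define

$$P_\lambda=B\cap\bigcap_i\Phi(w_i),\qquad P^x_\lambda=B\cap\bigcap_{i:\,w_i\in G_x}\Phi(w_i).$$

*Choice of the point.* The draws inside and outside $G_x$ form independent Poisson processes. Thus the event $x\in P_{\lambda_0}$ has probability $e^{-\lambda_0V(x)}$, and conditionally on it $P_{\lambda_0}$ is distributed as $P^x_{\lambda_0}$. By Tonelli's theorem, with the conventions $1/0=\infty$ and $0\cdot\infty=0$,

$$1\geqslant\mathbb E\int_{A\cap P_{\lambda_0}}\frac{dx}{|P_{\lambda_0}|}=\int_Ae^{-\lambda_0V(x)}\,\mathbb E|P^x_{\lambda_0}|^{-1}dx.$$

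Hence we can fix $x\in A$ such that

$$\mathbb E|P^x_{\lambda_0}|^{-1}\leqslant e^{\lambda_0\alpha}/|A|.\tag{4}$$

We set $G=G_x$, which gives the first inequality in (3).

*Increasing the rate.* Generate the sample of rate $\lambda_0$ by retaining each draw of the sample of rate $\lambda$ independently with probability $\lambda_0/\lambda$. Condition on the larger sample and fix $a\neq0$. Let $h$ be the maximum of $a^\top\theta$ over $P^x_\lambda$.

Apply Helly's theorem to the half-space $\{a^\top\theta>h\}$ and the sets $B\cap\Phi(w_i)$ with $w_i\in G$. The latter all contain $x$. Therefore, at most $n$ of these constraints, together with $B$, already give the maximum $h$. The same holds for the minimum, so at most $2n$ constraints determine the width of $P^x_\lambda$ in the direction $a$. With probability at least $(\lambda_0/\lambda)^{2n}$ they are all retained, and then $P^x_{\lambda_0}$ has the same width.

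Integrating over $a\in(P^x_\lambda-P^x_\lambda)^\circ$ and removing the conditioning, we obtain

$$\mathbb E\Psi(P^x_\lambda)\leqslant(\lambda/\lambda_0)^{2n}\,\mathbb E\Psi(P^x_{\lambda_0}).$$

In a symmetric problem the same $n$ constraints determine both the maximum and the minimum, so the exponent is $n$. By (2) and (4),

$$\mathbb E|P^x_\lambda|^{-1}\leqslant\kappa^ne^{\lambda_0\alpha}/|A|.\tag{5}$$

For $\lambda=\lambda_0$, inequality (5) with $\kappa=1$ is just (4). In every case, $|P^x_\lambda|>0$ almost surely.

*Average violation.* Write $P=P^x_\lambda$, and let $P_{-i}$ be the same intersection with $w_i$ omitted. The Mecke formula [17, Theorem 4.1] states that a Poisson process $\Pi$ of intensity $\nu$ satisfies $\mathbb E\sum_{w\in\Pi}f(w,\Pi-\delta_w)=\mathbb E\int f(w,\Pi)\,d\nu$ for measurable $f\geqslant0$. Together with Property 4 in Appendix B, it gives

$$\lambda\,\mathbb E\int_Gp_P\,d\Pr_{\mathcal W}=\mathbb E\sum_{i:\,w_i\in G}\Big(1-\frac{|P|}{|P_{-i}|}\Big)\leqslant640\,n.\tag{6}$$

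By Markov's inequality, each of the random variables on the left of (5) and (6) exceeds three times its bound with probability at most $1/3$. Take for $K$ a realization of $P$ for which neither does. □

### 3.2. From Average Safety to Pointwise Safety

The body $K$ may still contain unsafe points. We remove them with a CVaR-type constraint [6]. This constraint is applied to the gauge functions of the sets $\Phi(w)$ instead of $g$, and only to those sets that contain most of $K$.

**Property 2** [trimming]. Let $K$ be a convex body and $G$ an event with $\Pr_{\mathcal W}\{w\notin G\}\leqslant\alpha$ and $\int_Gp_K\,d\Pr_{\mathcal W}\leqslant\xi$, where $\xi>0$. For every $t>0$ there is a convex body $\mathcal S$ such that

$$|\mathcal S|\geqslant\frac{|K|}{2(1+t)^n},\qquad V(\theta)\leqslant\alpha+\Big(480+\frac8t\Big)\xi\quad\text{for all }\theta\in\mathcal S.$$

**Proof.** Put the origin at the centroid of $K$, and let $X$ be uniform in $K$. Define $G'=\{w\in G:p_K(w)\leqslant1/480\}$. By Markov's inequality,

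$$\Pr_{\mathcal W}\{w\notin G'\}\leqslant\alpha+480\,\xi.\tag{7}$$

Fix $w\in G'$. By (F1), the origin is interior to $\Phi(w)$. Thus the gauge $f_w(y)=\inf\{r>0:y\in r\Phi(w)\}$ is finite and convex.

Let $q_j=\Pr\{f_w(X)>3^j\}$, so that $q_j\leqslant q_0=p_K(w)$. Property 3 in Appendix A, applied to $K\cap3^j\Phi(w)\subseteq K$, gives $q_{j+1}\leqslant80q_j^2\leqslant q_j/6$. Consequently,

$$\mathbb E(f_w(X)-1)_+\leqslant\sum_{j\geqslant0}(3^{j+1}-3^j)\,6^{-j}p_K(w)=4p_K(w).$$

The function

$$H(y)=\int_{G'}(f_w(y)-1)_+\,d\Pr_{\mathcal W}$$

is convex and lower semicontinuous, and $\mathbb EH(X)\leqslant4\xi$. Hence the closed convex set $K'=\{y\in K:H(y)\leqslant8\xi\}$ has volume at least $|K|/2$.

Let $\mathcal S=K'/(1+t)$. If $y\in K'$, $w\in G'$ and $y/(1+t)\notin\Phi(w)$, then $f_w(y)-1>t$. For fixed $y$, such $w$ have probability at most $8\xi/t$. Adding (7) completes the proof. □

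## 4. VOLUME IMMERSION

We can now prove the main result.

**Theorem 1** [convex approximating sets]. *Under Assumption 1, for all $n$, all $\varepsilon,\tau\in(0,1)$ and every distribution, there is a convex body that is $(\tau,\rho)$-volume immersed in $\Omega(\varepsilon)$, for each of the following values of $\rho$:*

*(i) $\rho=c(1-\tau)^2$;*

*(ii) $\rho=c(1-\tau)$, if the problem is symmetric;*

*(iii) $\rho=1-C\sqrt\tau$.*

**Proof.** Let $\alpha=\tau\varepsilon$, and choose a bounded set $A\subseteq\Omega(\alpha)$ with $|A|\geqslant|\Omega(\alpha)|/2$. For (i) and (ii), apply Property 1 with

$$\xi=\frac{(1-\tau)\varepsilon}{500},\qquad\lambda=\frac{1920\,n}{\xi},\qquad\lambda_0=\frac n\varepsilon.\tag{8}$$

Then $\lambda/\lambda_0=960000/(1-\tau)$ and $\lambda_0\alpha\leqslant n$, so

$$v(K)\geqslant\frac{v(\Omega(\tau\varepsilon))}{6e\kappa}\geqslant c(1-\tau)^2\,v(\Omega(\tau\varepsilon)).\tag{9}$$

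In the symmetric case, $(1-\tau)^2$ is replaced by $1-\tau$. Property 2 with $t=1$ yields a convex body $\mathcal S$ with $v(\mathcal S)\geqslant v(K)/4$, on which $V\leqslant\tau\varepsilon+488\xi\leqslant\varepsilon$.

For (iii), we may assume $\tau\leqslant1/2$. Suppose first that $(n+1)\tau\leqslant1$. A convex combination of $n+1$ points can violate a convex constraint only if one of these points does. Hence $\operatorname{conv}\Omega(\tau\varepsilon)\subseteq\Omega(\varepsilon)$, and the convex hull of a sufficiently large compact subset of $\Omega(\tau\varepsilon)$ has the required size.

Otherwise $1/n\leqslant2\tau$. Apply Properties 1 and 2 with $t=\sqrt\tau$, $\xi=\varepsilon t/1000$ and $\lambda=\lambda_0=1920n/\xi$. On the resulting body $\mathcal S$ we have $V\leqslant\tau\varepsilon+0.488\,\varepsilon\leqslant\varepsilon$. Since $\kappa=1$,

$$\frac{v(\mathcal S)}{v(\Omega(\tau\varepsilon))}\geqslant\frac{12^{-1/n}e^{-\lambda\alpha/n}}{1+t}\geqslant\frac{12^{-2\tau}e^{-C\sqrt\tau}}{1+\sqrt\tau}\geqslant1-C\sqrt\tau.\qquad\square$$

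*Remark 1.* We have not optimized the constants; the proof gives $c=10^{-15}$ in (i). If $|\Omega(\tau\varepsilon)|=\infty$, then $|A|$ can be taken arbitrarily large. In that case the proofs of (i) and of Theorem 2 below produce subsets of $\Omega(\varepsilon)$ of arbitrarily large volume.

### 4.1. Ellipsoidal Approximating Sets

The body in Theorem 1 need not have a short description, so we now consider ellipsoids. We also distinguish two safety requirements. Classic probabilistic scaling [1, 2] guarantees, with high confidence, that

$$\Pr_{\mathcal W}\{\mathcal S\not\subseteq\Phi(w)\}\leqslant\varepsilon.\tag{10}$$

This is stronger than $\mathcal S\subseteq\Omega(\varepsilon)$, which allows different points of $\mathcal S$ to violate different constraints.

**Theorem 2** [ellipsoids]. *Let Assumption 1 hold.*

*(i) There is an ellipsoid that satisfies (10) and is $(\tau,\rho)$-volume immersed in $\Omega(\varepsilon)$ with $\rho=c(1-\tau)^2/\sqrt n$.*

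*(ii) If the problem is $m$-affine, there is an ellipsoid that is $(\tau,\rho)$-volume immersed in $\Omega(\varepsilon)$ with*

$$\rho=c(1-\tau)^2\max\left\{\frac1{\sqrt n},\ \sqrt{\frac{(1-\tau)\varepsilon}{m}}\right\}.$$

**Proof.** Take $K$, $G$ and $\xi$ from (8) and (9), and $G'$ from the proof of Property 2. The statement is affine invariant. We may therefore assume that a uniform point $X$ of $K$ has mean zero and identity covariance. By (F3), $v(K)\leqslant\sqrt{2\pi e}$.

Let $w\in G'$, and let $\{u^\top\theta\leqslant b\}$ be a half-space containing $\Phi(w)$, with $\|u\|=1$. By (F1) and (F3),

$$1/480\geqslant\Pr\{u^\top X>b\}\geqslant1/e-b_+.$$

Thus $b\geqslant1/3$. It follows that $\frac13\mathbb B\subseteq\Phi(w)$ for every $w\in G'$. By (7), this ball satisfies (10). Since $v(\frac13\mathbb B)\geqslant c\,v(K)/\sqrt n$, statement (i) follows from (9).

For (ii), let $u_j(w)$ be the unit normals of the nontrivial inequalities defining $\Phi(w)$. Define

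$$M=\frac mnI+\int_{G'}\sum_ju_j(w)u_j(w)^\top d\Pr_{\mathcal W},\qquad\mathcal E=\{\theta:\theta^\top M\theta\leqslant\xi\}.$$

If $w\in G'$ and $\theta\notin\Phi(w)$, then $\sum_j(u_j(w)^\top\theta)^2>1/9$. By Markov's inequality and (7), every $\theta\in\mathcal E$ satisfies $V(\theta)\leqslant\tau\varepsilon+489\xi\leqslant\varepsilon$.

Moreover, $(\det M)^{1/n}\leqslant\operatorname{tr}M/n\leqslant2m/n$. Therefore,

$$v(\mathcal E)\geqslant\omega_n^{1/n}\sqrt{\frac{\xi n}{2m}}\geqslant\sqrt{\frac{2\xi}m}\geqslant c\sqrt{\frac{(1-\tau)\varepsilon}m}\;v(K).$$

The larger of the two ellipsoids proves (ii). □

### 4.2. Certification with One Pack

For a pack $\mathbf z=\{w_1,\dots,w_L\}$ of i.i.d. samples, the *pack safe region* $\Phi_s(\mathbf z)$ consists of the points that violate at most $s$ of its constraints [3]. For affine problems, this region is safe and contains approximations of the sizes found above.

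**Corollary 1** [pack-based volume immersion]. *Consider an $m$-affine problem satisfying Assumption 1. Let $\delta\in(0,1)$, $\eta=1-\tau$, and*

$$L\geqslant\frac{C}{\eta^2\varepsilon}\Big(n\ln\frac{2m}{\eta\varepsilon}+\ln\frac1\delta\Big),\qquad s=\lfloor(1-\eta/3)\varepsilon L\rfloor.$$

*With probability at least $1-\delta$, we have $\Phi_s(\mathbf z)\subseteq\Omega(\varepsilon)$, and $\Phi_s(\mathbf z)$ contains a convex body as in Theorem 1(i) and an ellipsoid as in Theorem 2(ii), with a smaller absolute constant $c$.*

**Proof.** Let $\widehat V$ and $\widehat\Omega$ be the violation probability and the CCS of the empirical distribution of $\mathbf z$. By Sauer's lemma, the points of $\mathbb R^n$ produce at most $\Gamma=(2eLm/(n+1))^{n+1}$ violation patterns on any $2L$ samples. The relative deviation inequalities of Vapnik and Chervonenkis [18, Theorem 5.1] give, with probability at least $1-\delta$ and for all $\theta$,

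$$V-\widehat V\leqslant\Delta\sqrt V,\qquad\widehat V-V\leqslant\Delta\sqrt{\widehat V},\qquad\Delta=2\sqrt{\ln(8\Gamma/\delta)/L}.$$

The choice of $L$ ensures $\Delta\leqslant\eta\sqrt\varepsilon/3$.

Set $\varepsilon_1=(1-2\eta/3)\varepsilon$ and $\varepsilon_2=(1-\eta/3)\varepsilon$. The function $r\mapsto r-(\eta/3)\sqrt{\varepsilon r}$ is strictly increasing for $r\geqslant\varepsilon_1$. Hence $V>\varepsilon$ implies $\widehat V>\varepsilon_2$, and $\widehat V>\varepsilon_1$ implies $V>\tau\varepsilon$. That is,

$$\Omega(\tau\varepsilon)\subseteq\widehat\Omega(\varepsilon_1)\subseteq\widehat\Omega(\varepsilon_2)=\Phi_s(\mathbf z)\subseteq\Omega(\varepsilon).$$

Since $1-\varepsilon_1/\varepsilon_2\geqslant\eta/3$, it suffices to apply Theorems 1 and 2 to the empirical distribution at the levels $\varepsilon_1$ and $\varepsilon_2$. If $\widehat\Omega(\varepsilon_1)$ has infinite volume, use Remark 1. □

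In particular, the center, the shape and the scale of the SAS may all be fitted to this one pack.

## 5. RESULTS ON SHARPNESS

We first show that the gap between the two levels is necessary, and that Theorem 1(ii) has the right dependence on it.

**Theorem 3** [dependence on $\tau$]. *Let $\varepsilon\leqslant1/2$, $\tau\in[2/3,1)$ and $n\geqslant\ln\frac1{1-\tau}$. There is a symmetric problem satisfying Assumption 1 in which every convex body $\mathcal S\subseteq\Omega(\varepsilon)$ has*

$$v(\mathcal S)\leqslant C(1-\tau)\,v(\Omega(\tau\varepsilon)).$$

**Proof.** Let $U=1/(1-\tau)$ and $T=\tau U=U-1\geqslant2$. Every realization imposes $\theta\in[-e^U,e^U]^n$. With probability $2\varepsilon$ it also imposes $|\theta_i|\leqslant e^u$, where $i$ and $u$ are independent and uniform in $\{1,\dots,n\}$ and $[0,U]$. On the cube,

$$V(\theta)=\frac{2\varepsilon}{nU}\sum_{i=1}^n(\ln|\theta_i|)_+.$$

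Thus $\Omega(\tau\varepsilon)$ contains all points $\theta_i=e^{y_i}$ with $y\in[0,T]^n$ and $nT/2-n\leqslant\sum_iy_i\leqslant nT/2$.

A sum of $n$ independent uniform variables on $[0,T]$ has a symmetric unimodal density on $[0,nT]$. These $y$ therefore fill at least a fraction $1/T$ of $[0,T]^n$. The Jacobian is $\exp\sum_iy_i$, so

$$|\Omega(\tau\varepsilon)|\geqslant T^{n-1}e^{nT/2-n},\qquad v(\Omega(\tau\varepsilon))\geqslant Te^{T/2-2},$$

where we used $T^{1/n}\leqslant e$.

Now let $X$ be uniform in a convex body $\mathcal S\subseteq\Omega(\varepsilon)$, and let $\sigma_i$ be the standard deviation of $X_i$. By (F3), $\Pr\{|X_i|\leqslant r\}\leqslant2r/\sigma_i$, whence $\mathbb E\ln|X_i|\geqslant\ln(\sigma_i/(2e))$. Since $\sum_i\ln|X_i|\leqslant nU/2$, we obtain $\prod_i\sigma_i\leqslant(2e)^ne^{nU/2}$. By (F3) and Hadamard's inequality, $v(\mathcal S)\leqslant Ce^{U/2}$. The ratio of the volume radii is thus at most $C/T\leqslant C(1-\tau)$. □

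Next, we show that both parts of Theorem 2 have the right order for fixed $\tau$.

**Theorem 4** [restricted approximations]. *Let $\varepsilon\leqslant1/8$, $\tau\in[1/2,1)$ and $n,m\geqslant1$.*

*(i) There is a $1$-affine problem satisfying Assumption 1 in which every convex body satisfying (10) has $v(\mathcal S)\leqslant Cn^{-1/2}\,v(\Omega(\tau\varepsilon))$.*

*(ii) There is an $m$-affine problem satisfying Assumption 1 in which every ellipsoid $\mathcal E\subseteq\Omega(\varepsilon)$ has $v(\mathcal E)\leqslant C\max\{n^{-1/2},\sqrt{\varepsilon/m}\}\,v(\Omega(\tau\varepsilon))$.*

**Proof.** (i) We adapt [3, Example 1]. With probability $4\varepsilon$, impose $a^\top\theta\leqslant1$, where $a$ is uniform on the unit sphere. Otherwise impose nothing. Since $V(\theta)\to2\varepsilon$ as $\|\theta\|\to\infty$, the set $\Omega(\tau\varepsilon)$ is bounded. By Chebyshev's inequality, it contains $\frac12\sqrt{\tau n}\,\mathbb B$.

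If $\mathcal S$ satisfies (10), then $\max_{\mathcal S}a^\top\theta\leqslant1$ for at least three quarters of the directions $a$. Its width is therefore at most $2$ in at least half of the directions, so $\Psi(\mathcal S)\geqslant2^{-n-1}\omega_n$. By (2), $|\mathcal S|\leqslant2\omega_n$. The ratio of the volume radii is at most $4/\sqrt{\tau n}$.

(ii) Let $q(r)$ be the upper $r$-quantile of the standard normal distribution. With probability $1/2$, impose $m$ inequalities drawn independently and uniformly from the $2n$ inequalities $\pm\theta_i\leqslant1$. Otherwise impose $a^\top\theta\leqslant q(\varepsilon)\sqrt n$, where $a$ is a standard Gaussian vector. Then

$$[-1,1]^n\subseteq\Omega(\varepsilon/2)\subseteq\Omega(\varepsilon)\subseteq\frac{q(\varepsilon)}{q(2\varepsilon)}\sqrt n\,\mathbb B\subseteq C\sqrt n\,\mathbb B.\tag{11}$$

The last inclusion holds because the quantile ratio is continuous on $(0,1/8]$ and tends to $1$ at zero.

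Let $k=\lceil8\varepsilon n/m\rceil\leqslant n$. If $k$ coordinates of $\theta$ exceed $1$ in absolute value, then

$$V(\theta)\geqslant\tfrac12\big(1-e^{-km/(2n)}\big)\geqslant\tfrac12\big(1-e^{-4\varepsilon}\big)>\varepsilon.\tag{12}$$

Write $\mathcal E=\theta_c+D\mathbb B$. By the Cholesky factorization with diagonal pivoting, after permuting the coordinates we may take $D$ lower triangular, with diagonal $d_1\geqslant\dots\geqslant d_n>0$. By (11), $d_1\leqslant C\sqrt n$.

Consider $\theta=\theta_c+Dy$, where $y_i=\pm k^{-1/2}$ for $i\leqslant k$ and $y_i=0$ for $i>k$. Choosing the signs successively, we can ensure $|\theta_i|\geqslant d_i/\sqrt k$ for all $i\leqslant k$. Hence (12) forces $d_k\leqslant\sqrt k$, and

$$(\det D)^{1/n}\leqslant\sqrt k\,\big(C\sqrt{n/k}\big)^{k/n}\leqslant C\sqrt k.$$

It follows that $v(\mathcal E)\leqslant C\sqrt{k/n}\leqslant C\sqrt{1/n+8\varepsilon/m}$, whereas $v(\Omega(\tau\varepsilon))\geqslant2$ by (11). □

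Table 1 summarizes the comparison.

**Table 1.** Best ratio $\rho$ that can be guaranteed for all distributions, up to absolute constants, for $\tau=1/2$ and $\varepsilon\leqslant1/8$

| Approximating sets | Constraints | Order of $\rho$ |
|---|---|---|
| Convex bodies in $\Omega(\varepsilon)$ | closed convex | $1$ |
| Ellipsoids in $\Omega(\varepsilon)$ | $m$-affine | $\max\{n^{-1/2},\sqrt{\varepsilon/m}\}$ |
| Convex bodies satisfying (10) | closed convex, or $1$-affine | $n^{-1/2}$ |

The last row shows that tangent half-spaces, the example used in [3] to motivate packs, are a worst case for requirement (10). No convex problem forces a loss of larger order once the shape is chosen well.

## 6. CONCLUSIONS

For closed convex constraints, a fixed relative slack in the violation level suffices for the CCS to contain a convex body of comparable volume radius, uniformly in the dimension, the level and the distribution. For a fixed number of affine inequalities and a fixed level, an ellipsoid suffices, and one pack of samples can certify it.

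The optimal ratio as $\tau\to1$ has order $1-\tau$ for symmetric problems. For general problems, we have shown only that it lies between $c(1-\tau)^2$ and $C(1-\tau)$. Closing this gap, reducing the constants and computing the sets efficiently remain open.

## APPENDIX A

The following auxiliary estimate plays the role of Borell's lemma [19] for sets that need not be symmetric.

**Property 3.** Let $P\subseteq Q$ be convex bodies with $p=1-|P|/|Q|\leqslant1/160$. If the origin is the centroid of $P$ or of $Q$, then

$$|Q\setminus3P|\leqslant80p^2|Q|.$$

**Proof.** Let $X_1,X_2,X_3$ be independent and uniform in $Q$. Let $Z$ be their average, and let $N$ be the number of them outside $P$. Put $q=|Q\setminus3P|/|Q|$.

Given $Z=z$ in the interior of $Q$, the pair $(X_1,X_2)$ is uniform in a convex body of $\mathbb R^{2n}$. By exchangeability, its centroid is $(z,z)$. If $z\notin P$, some closed half-space with $z$ on its boundary misses $P$. Then (F1), applied in $\mathbb R^{2n}$, gives $\Pr\{X_1\notin P\mid Z=z\}\geqslant1/e$. The same holds for $X_2$ and $X_3$, so

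$$\mathbb E\big[(N-3/e)\mathbf 1_{\{Z\notin P\}}\big]\geqslant0.\tag{A.1}$$

For every $a\neq0$, (F1) also gives $\Pr\{X_i\in P,\ a^\top X_i\geqslant0\}\geqslant1/e-p\geqslant1/3$, for either choice of the origin.

Condition on a value $X_1\notin3P$, and choose $a$ with $a^\top X_1/3>\max_Pa^\top\theta$. With probability at least $1/9$, both $X_2$ and $X_3$ lie in $P\cap\{a^\top\theta\geqslant0\}$. In that case $Z\notin P$ and $N=1$. The three choices of the exceptional index give disjoint events, so

$$\Pr\{N=1,\ Z\notin P\}\geqslant q/3.$$

Since $N=0$ implies $Z\in P$, inequality (A.1) yields

$$\Big(\frac3e-1\Big)\frac q3\leqslant\Big(2-\frac3e\Big)3p^2(1-p)+\Big(3-\frac3e\Big)p^3\leqslant3\Big(2-\frac3e\Big)p^2.$$

Therefore $q\leqslant\dfrac{9(2e-3)}{3-e}\,p^2\leqslant80p^2$. □

## APPENDIX B

**Property 4.** Let $B$ be a convex body, and let $F_1,\dots,F_N$ be closed convex sets. Suppose that $P=B\cap\bigcap_jF_j$ has positive volume, and let $P_{-i}=B\cap\bigcap_{j\neq i}F_j$. Then

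$$\sum_{i=1}^N\Big(1-\frac{|P|}{|P_{-i}|}\Big)\leqslant640\,n.$$

**Proof.** Assume $N\geqslant1$. Put the origin at the centroid of $P$, and let $r_i=(1-|P|/|P_{-i}|)/160$.

As $t$ increases from $1$, the volume of $P_{-i}\cap tP$ moves continuously from $|P|$ to $|P_{-i}|$. Hence there is a convex body $Q_i$ with $P\subseteq Q_i\subseteq P_{-i}$ and $|P|=(1-r_i)|Q_i|$. Let $R_i=Q_i\cap3P$. Since $80r_i^2\leqslant r_i/2$, Property 3 gives

$$\frac{|R_i|}{|P|}\geqslant\frac{1-r_i/2}{1-r_i}\geqslant e^{r_i/2}.\tag{B.1}$$

We have $R_i\subseteq3F_i$, and $R_j\subseteq F_i$ for $j\neq i$. Thus the Minkowski sum $R_1+\dots+R_N$ lies in $(N+2)F_i$ for every $i$. It also lies in $NB\subseteq(N+2)B$. Consequently,

$$\frac{R_1+\dots+R_N}N\subseteq\Big(1+\frac2N\Big)P.$$

The Brunn–Minkowski inequality and (B.1) now give

$$\frac1N\sum_{i=1}^N\frac{r_i}2\leqslant\frac1N\sum_{i=1}^N\ln\frac{|R_i|}{|P|}\leqslant n\ln\Big(1+\frac2N\Big)\leqslant\frac{2n}N.$$

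Hence $\sum_ir_i\leqslant4n$, which is the claim. □
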